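# How many leaps does LEAPS need?

Claude

*Autonomous unpublished manuscript*

## Abstract

LEAPS samples from a distribution on $d$ discrete sites by running a single-site Markov jump process along a prescribed annealing path and correcting it with importance weights. We ask how many jumps are needed for the weights to have zero variance. If only the final weight must be deterministic, the answer is exactly the Wasserstein distance between the endpoints, *whatever the annealing path*, and no site has to change twice. The PINN objective that trains LEAPS also forces the process to follow the path. For temperature annealing of energies of order $d$, this costs $\Theta(d^{3/2})$ jumps in the worst case, even for an Ising model on a tree and even if a small constant loss is tolerated. For zero-field ferromagnets with $N$ states the cost is at most $(1-\frac1N)\frac d2\log_2 d$ on every graph, with a sharp constant. On the square lattice with $N\le4$ it is $O(d)$, uniformly through the critical point.

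## 1. Introduction

Holderrieth, Albergo and Jaakkola (2025) introduced LEAPS, a sampler built from an annealing path $(\rho_t)_{0\le t\le1}$ and a learned continuous-time Markov chain (CTMC). The chain changes one site at a time and carries a "proactive" log-weight $A_t$. They show that $A_t$ has zero variance at all times exactly when the chain has marginals $\rho_t$, and they train for this with a physics-informed (PINN) loss. Their locally equivariant rate matrices never carry flux in both directions between two states, which avoids some needless jumps. How many jumps remain necessary?

The final estimator uses only $A_1$, so there are two versions of this question. One may ask for zero variance at all times, or at the final time alone. It is not obvious that the second is much easier. For a deterministic flow in $\mathbb R^d$, the weight telescopes and the annealing path drops out. For a CTMC, the path enters the weight through ratios between neighboring states, and a chain can end at exactly $\rho_1$ while its weight remains random.

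We answer both versions. The **main contributions** are:

- We characterize the rate matrices whose final weight has zero variance (Proposition 3.1).
- For every annealing path, we construct such a matrix that is locally equivariant and performs an optimal transport from $\rho_0$ to $\rho_1$. It makes at most $d$ jumps (Theorem 4.1).
- We show that a small PINN loss can force order $d^{3/2}$ jumps, the largest possible order for temperature annealing of energies of order $d$ (Theorem 5.2).
- We find the sharp cost of zero PINN loss for ferromagnets (Theorem 6.1), and show that it is at most linear on the square lattice for up to four states (Theorem 6.2).

## 2. Setup and Assumptions

Let $S=\{1,\dots,N\}^d$, and call two states **neighbors** if they differ at one site. The **annealing path** is $\rho_t=e^{-U_t}/Z_t$, with $U_t$ finite and continuously differentiable in $t$. **Temperature annealing** means $U_t=tU$.

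A **rate matrix** $Q_t(y,x)$ gives the rate of jumping from $x$ to $y$, and its columns sum to zero. Rates are always bounded and measurable in $t$, and jumps occur only between neighbors. The chain starts from $X_0\sim\rho_0$. Its law $q_t$ solves $\partial_tq_t=Q_tq_t$ and is strictly positive. Its **expected number of jumps** is

$$\mathcal J(Q)=\int_0^1\sum_{x\ne y}Q_t(y,x)\,q_t(x)\,dt .$$

We call $Q$ **one-way** if $Q_t(y,x)Q_t(x,y)=0$ for $x\neq y$. Off the diagonal, such a matrix is the positive part of the antisymmetric function $Q_t(y,x)-Q_t(x,y)$. It therefore has the locally equivariant form used by LEAPS.

**Weights.** The proactive log-weight is

$$A_t=\int_0^t\mathcal K_s\rho_s(X_s)\,ds,\qquad \mathcal K_t\rho_t(x)=-\partial_tU_t(x)-\sum_{y\in S}Q_t(x,y)\frac{\rho_t(y)}{\rho_t(x)} .$$

It satisfies the reweighting identity of Holderrieth et al.,

$$\mathbb E\big[e^{A_t}\mathbf 1_{X_t=x}\big]=\frac{Z_t}{Z_0}\rho_t(x).\tag{1}$$

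This remains true for measurable rates, because both sides solve $\partial_tu=Q_tu+(\mathcal K_t\rho_t)u$ with $u_0=\rho_0$. Variances of weights are taken under the law of the chain itself.

**Flows.** A **flow** $f$ assigns a number $f_e\ge0$ to each ordered pair of neighbors $e=(x_e,y_e)$. Put $Df=\sum_ef_e(\delta_{y_e}-\delta_{x_e})$. On signed measures of total mass zero, define the norm

$$\|\mu\|=\min\Big\{\sum_ef_e: f\ge0,\ Df=\mu\Big\}=\max\Big\{\sum_x\varphi(x)\mu(x):\varphi\text{ is 1-Lipschitz}\Big\}.$$

Then $W(\mu,\nu)=\|\mu-\nu\|$ is the **Wasserstein distance** for the Hamming metric, and $\|\mu\|\le\frac d2\|\mu\|_1$. By linear programming, the minimum is attained at a **basic** flow, one for which the vectors $\delta_{y_e}-\delta_{x_e}$ with $f_e>0$ are linearly independent. A basic flow never uses an edge in both directions.

## 3. When Is the Final Weight Deterministic?

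Let $h_t=q_t/\rho_t$ measure the mismatch between the chain and the path. A large mismatch is harmless, provided that no jump changes it.

**Proposition 3.1.** *The weight $A_1$ has zero variance if and only if $q_1=\rho_1$ and, for almost every $t$ and all $x\neq y$,*

$$Q_t(y,x)>0\ \Longrightarrow\ h_t(x)=h_t(y).\tag{2}$$

*In that case, almost surely,*

$$A_t=\log(Z_t/Z_0)-\log h_t(X_t)\qquad(0\le t\le1).\tag{3}$$

The proof is in Appendix A. If the edges with positive rate connect $S$ at almost every time, then (2) forces $h_t\equiv1$. This happens, for example, when Glauber dynamics is added to the sampler. A chain can thus leave the path at no cost in final variance only by switching edges off.

## 4. Zero Variance via Optimal Transport

A chain ending at $\rho_1$ makes at least $W(\rho_0,\rho_1)$ jumps on average. Running an optimal flow $f$ at constant speed attains this bound, but in general violates (2). We will choose a separate timetable for each edge.

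**Heuristic derivation.** Think of a state $x$ as a vessel of cross-section $\rho_t(x)$ holding a volume $q_t(x)$, so that $h_t(x)$ is its water level. On each edge $e$ used by $f$, install a one-way valve that closes permanently after passing a volume $f_e$. As the cross-sections change, water crosses a valve only to keep two levels equal, which is (2). At time $1$, all levels are equal precisely when every valve has passed its full allowance. This state is never out of reach, because no valve can overshoot.

**Theorem 4.1.** *For every annealing path,*

$$\min\{\mathcal J(Q):\mathbb V[A_1]=0\}=W(\rho_0,\rho_1).$$

*The minimum is attained by a one-way rate matrix. Under it, $X_1\sim\rho_1$, and almost surely $e^{A_1}=Z_1/Z_0$ and each site changes at most once.*

The proof is in Appendix B. The path determines when probability crosses each edge, but it has no effect on how much crosses.

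**Remark 4.2.** The optimal rates may be discontinuous in time. Smoothing them keeps them one-way and approximates them in $L^1(dt)$. The path law then converges in total variation, and the bounded functional $A_1$ converges uniformly. Continuous rates therefore achieve arbitrarily small variance with $\mathcal J$ arbitrarily close to $W(\rho_0,\rho_1)$.

## 5. The Cost of the PINN Objective

With reference marginals $\rho_t$ and an optimal free energy term, the PINN loss is

$$\mathcal L(Q)=\int_0^1\mathbb V_{x\sim\rho_t}\big[\mathcal K_t\rho_t(x)\big]\,dt .$$

It vanishes exactly when $q_t=\rho_t$ for all $t$. The relevant quantity is now the **length** of the path,

$$\ell(\rho)=\int_0^1\|\partial_t\rho_t\|\,dt=\sup_{t_0<\dots<t_m}\sum_kW(\rho_{t_k},\rho_{t_{k+1}}).\tag{4}$$

The following facts are standard in substance. Appendix C gives the short proofs.

**Proposition 5.1.**

1. *$\min\{\mathcal J(Q):\mathcal L(Q)=0\}=\ell(\rho)$, and a one-way matrix attains the minimum.*
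2. *For temperature annealing, $\ell(\rho)\le\frac d2\sqrt{\max U-\min U}$.*
3. *For every $Q$ and $t$, $\|q_t-\rho_t\|_1\le\sqrt{\mathcal L(Q)}$.*

For energies of order $d$, part 2 gives $O(d^{3/2})$. This order is attained by a model that dynamic programming samples in linear time.

**Theorem 5.2.** *There is $c>0$ such that, for all large $d$, some Ising model on a tree with $d$ vertices, with all couplings and fields in $[-1,1]$, satisfies under temperature annealing*

$$\mathcal L(Q)\le\tfrac1{100}\quad\Longrightarrow\quad\mathcal J(Q)\ge c\,d^{3/2}.$$

The proof is in Appendix D. The model has order $\sqrt d$ parts, each of size of order $\sqrt d$, which switch at well-separated temperatures. Every switch reverses the magnetization of one block containing at least half of the sites.

On this model, Theorem 4.1 gives exact samples and an exact partition function with at most $d$ jumps, using the same path and the same weight formula. Replacing the final variance by the PINN loss therefore multiplies the necessary number of jumps by a factor of order at least $\sqrt d$.

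## 6. Ferromagnets

The repeated reversals above come from competing fields. We now consider **zero-field ferromagnets**,

$$U_t(x)=-\sum_{i<j}w_{ij}(t)\,\mathbf 1_{x_i=x_j},\qquad w_{ij}(t)\ge0\text{ nondecreasing in }t.\tag{5}$$

The case $N=2$ is the Ising model, and $N\ge3$ gives the Potts models.

**Theorem 6.1.** *Every path of the form (5) satisfies*

$$\ell(\rho)\le\Big(1-\frac1N\Big)\frac d2\log_2d .$$

*If $d$ is a power of two, the right side equals the supremum of $\ell(\rho)$ over temperature annealing of such models.*

The bound does not depend on the graph, the couplings or the order of any phase transition. The proof, in Appendix E, lets the clusters of the random-cluster representation merge as the system cools and recolors the smaller cluster at each merge. The logarithm counts the scales at which a site can be recolored. On the square lattice, a typical site is recolored at only a bounded number of scales.

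**Theorem 6.2.** *Let $N\in\{2,3,4\}$. On the $L\times L$ torus, with $d=L^2$, give every nearest-neighbor edge the same nondecreasing coupling $\beta_t\ge0$. Then $\ell(\rho)\le Cd$ for an absolute constant $C$.*

The proof is in Appendix F. For these models, following the path exactly takes a bounded number of jumps per site, even if the path crosses the critical point.

## 7. Related Work

**Transport and sampling.** Identity (1) and the reduction to one-way rates are due to Holderrieth et al. (2025), building on the escorted estimator of Vaikuntanathan and Jarzynski (2008). Continuous counterparts include Vargas et al. (2024) and Albergo and Vanden-Eijnden (2024). These methods aim for zero variance by following the path. The closest result to Theorem 4.1 is that of Carbone (2026), who bounds the inter-basin jumps of a zero-variance estimator from below by the total variation distance between the endpoint basin weights, and attains the bound in a two-basin example. Theorem 4.1 attains the corresponding bound for local moves and every path.

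**Speed limits.** Dechant (2022) and Van Vu and Saito (2023) identify $W$ as the least expected number of transitions between two laws and relate it to dissipation. Their optimal protocols are free to choose the driving forces. Here the energies $U_t$ are prescribed. The lower bound in Theorem 4.1 is thus known, and the new part is its attainment with a deterministic weight. Our construction borrows incremental minimization from the theory of rate-independent systems (Mielke and Theil, 2004).

**Geometry of annealing paths.** Chen and Liu (2026) give exponentially long annealing paths for Gaussian mixtures. He et al. (2026) control discrete simulated annealing by a quadratic action and obtain, among other results, $O(d^5)$ updates for the mean-field Ising model at fixed temperature and accuracy. Their chains are explicit, whereas we optimize over all rates. The square root in Proposition 5.1 is familiar from the cooling schedules of Štefankovič, Vempala and Vigoda (2009).

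**Random clusters.** Monotone couplings across temperatures are classical (Häggström, Jonasson and Lyons, 2002; Grimmett, 2006). Recoloring the smaller cluster is the union-by-size rule from disjoint-set data structures.

## 8. Discussion

A perfect final weight costs the distance between the endpoints, and a perfect PINN loss costs the length of the path. For zero-field ferromagnets both are nearly linear, so the number of jumps is no obstacle to LEAPS. For other models they differ polynomially, which gives a reason to study objectives that constrain only the final weight.

Our upper bounds are existence results. The rates may be very large at rare states, and we do not bound the network size or the number of Euler steps needed to realize them. The chain of Theorem 4.1 generally has random intermediate weights and should be run without intermediate resampling. The tree in Theorem 5.2 has unbounded degrees, and we do not determine the worst case on a fixed lattice. We also leave open whether Theorem 6.2 extends to $N>4$ or to higher dimensions.

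## A. Proof of Proposition 3.1

Assume (2). For almost every $t$ and all $x,y$, we have $Q_t(x,y)\rho_t(y)/\rho_t(x)=Q_t(x,y)q_t(y)/q_t(x)$. The forward equation gives

$$\mathcal K_t\rho_t(x)=-\partial_tU_t(x)-\partial_t\log q_t(x)=\partial_t\big[\log Z_t-\log h_t(x)\big].$$

The expected number of jumps at which $h_t(X_t)$ is discontinuous equals

$$\int_0^1\sum_{x\ne y}\mathbf 1_{h_t(x)\ne h_t(y)}\,Q_t(y,x)q_t(x)\,dt,\tag{6}$$

which vanishes by (2). Integrating between jumps and using $h_0=1$ yields (3). If also $q_1=\rho_1$, then $A_1=\log(Z_1/Z_0)$.

Conversely, suppose $A_1$ is almost surely constant. Then (1) gives $q_1=\rho_1$. Given $X_t$, the variables $A_t$ and $A_1-A_t$ are independent and have a constant sum. Hence $A_t$ is almost surely a function of $X_t$, and (1) identifies this function as (3).

Thus (3) holds almost surely at all rational times, and by right-continuity at all times. Since $A_t$ is continuous, (6) vanishes. As $q_t>0$, this gives (2). ∎

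## B. Proof of Theorem 4.1

If $\mathbb V[A_1]=0$, then $X_1\sim\rho_1$, and so

$$\mathcal J(Q)\ge\mathbb E[\operatorname{dist}(X_0,X_1)]\ge W(\rho_0,\rho_1).$$

If equality holds, the number of jumps equals the Hamming distance $\operatorname{dist}(X_0,X_1)$ almost surely, and no site changes twice. It remains to construct a one-way $Q$ with (2), $q_1=\rho_1$ and $\mathcal J(Q)=W(\rho_0,\rho_1)$. If $\rho_0=\rho_1$, take $Q=0$.

**Step 1: a convex energy.** Let $f$ be a basic optimal flow with $Df=\rho_1-\rho_0$, and let $E$ be its support. For $g$ in the box $[0,f]\subset\mathbb R^E$, put

$$q^g=\rho_0+Dg,\qquad h^g_t=\frac{q^g}{\rho_t},\qquad\Phi_t(g)=\frac12\sum_x\frac{q^g(x)^2}{\rho_t(x)} .$$

The signed measure $q^g$ has total mass one, and

$$\partial_e\Phi_t(g)=h_t^g(y_e)-h_t^g(x_e).\tag{7}$$

Since $D$ is injective on $\mathbb R^E$, there is $\lambda>0$ such that every $\Phi_t$ is $\lambda$-strongly convex. The map $(t,g)\mapsto\nabla\Phi_t(g)$ is $C$-Lipschitz on $[0,1]\times[0,f]$ for some $C$. These constants may depend on the path.

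**Step 2: time discretization.** Fix $n$ and let $t_k=k/n$. Define

$$g^0=0,\qquad g^{k+1}=\arg\min\{\Phi_{t_{k+1}}(g):g^k\le g\le f\}.$$

First-order optimality gives

$$g_e^k<f_e\ \Longrightarrow\ \partial_e\Phi_{t_k}(g^k)\ge0,\tag{8}$$

$$g_e^{k+1}>g^k_e\ \Longrightarrow\ \partial_e\Phi_{t_{k+1}}(g^{k+1})\le0.\tag{9}$$

Implication (8) also holds for $k=0$, because $\nabla\Phi_0(0)=0$.

By Cauchy–Schwarz, $\Phi_1(g)\ge\frac12=\Phi_1(f)$ for all $g$. The point $f$ is feasible in the last step, so $g^n=f$.

**Step 3: the increments are small.** Let $\Delta=g^{k+1}-g^k\ge0$. Both (8) and (9) apply to every $e$ with $\Delta_e>0$. Therefore $\langle\nabla\Phi_{t_{k+1}}(g^{k+1}),\Delta\rangle\le0\le\langle\nabla\Phi_{t_k}(g^k),\Delta\rangle$, and

$$\begin{aligned}\lambda|\Delta|^2&\le\langle\nabla\Phi_{t_{k+1}}(g^{k+1})-\nabla\Phi_{t_{k+1}}(g^k),\Delta\rangle\\&\le\langle\nabla\Phi_{t_k}(g^k)-\nabla\Phi_{t_{k+1}}(g^k),\Delta\rangle\le C|\Delta|/n .\end{aligned}$$

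So $|\Delta|\le C/(\lambda n)$. When $\Delta_e>0$, the derivatives in (8) and (9) lie on opposite sides of zero and differ by $O(1/n)$. Hence, with $C'$ independent of $n$,

$$g_e^{k+1}>g_e^k\ \Longrightarrow\ |\partial_e\Phi_{t_k}(g^k)|\le C'/n.\tag{10}$$

**Step 4: positivity.** Let $B\subset S$ be the set on which $h^{g^k}_{t_k}$ attains its minimum. By (7), every edge of $E$ entering $B$ has a negative derivative. By (8), it has $g^k_e=f_e$. The remaining flow $f-g^k$ thus carries nothing into $B$, so

$$\rho_1(B)-q^{g^k}(B)=\big(D(f-g^k)\big)(B)\le0 .$$

It follows that

$$\min_xh^{g^k}_{t_k}(x)=\frac{q^{g^k}(B)}{\rho_{t_k}(B)}\ge\min_x\rho_1(x)>0.\tag{11}$$

**Step 5: the limit.** Interpolate the $g^k$ linearly in time. By Step 3 and the Arzelà–Ascoli theorem, a subsequence converges uniformly to a Lipschitz curve $g(t)$. Its coordinates are nondecreasing, $g(0)=0$ and $g(1)=f$. By (11), $q^{g(t)}$ is bounded below by a positive constant.

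Suppose $\partial_e\Phi_t(g(t))\ne0$. For large $n$ in the subsequence, (10) shows that coordinate $e$ does not move on a fixed neighborhood of $t$. The same is then true of $g_e$. By (7),

$$\dot g_e(t)>0\ \Longrightarrow\ h_t^{g(t)}(x_e)=h_t^{g(t)}(y_e).\tag{12}$$

Set $Q_t(y_e,x_e)=\dot g_e(t)/q^{g(t)}(x_e)$ for $e\in E$ wherever the derivative exists, and set all other jump rates to zero. These rates are bounded and one-way. Since $Q_tq^{g(t)}=D\dot g(t)=\partial_tq^{g(t)}$ almost everywhere, the chain has law $q_t=q^{g(t)}$.

Thus $q_1=\rho_1$, condition (12) is (2), and

$$\mathcal J(Q)=\sum_e\int_0^1\dot g_e\,dt=\sum_ef_e=W(\rho_0,\rho_1).$$

Proposition 3.1 completes the proof. ∎

## C. Proof of Proposition 5.1

The residual of the forward equation is

$$R_t:=\partial_t\rho_t-Q_t\rho_t=\rho_t\,(\mathcal K_t\rho_t-\partial_t\log Z_t).$$

It has total mass zero, so $\mathbb V_{\rho_t}[\mathcal K_t\rho_t]=\sum_xR_t(x)^2/\rho_t(x)\ge\|R_t\|_1^2$. In particular, $\mathcal L(Q)=0$ if and only if $q_t=\rho_t$ for all $t$.

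*Part 1.* If $q_t=\rho_t$, then $Q_t(y,x)\rho_t(x)$ is a flow whose image under $D$ is $\partial_t\rho_t$. Hence $\mathcal J(Q)\ge\ell(\rho)$.

Conversely, choose a basic optimal flow $f(t)$ for $\partial_t\rho_t$. There are finitely many possible supports, and on each the flow is a linear function of $\partial_t\rho_t$. The choice can therefore be made measurable and bounded. The rates $f_e(t)/\rho_t(x_e)$ attain $\ell(\rho)$.

*Part 2.* We have $\|\partial_t\rho_t\|_1=\mathbb E_{\rho_t}|U-\mathbb E_{\rho_t}U|\le\mathbb V_{\rho_t}[U]^{1/2}$, and $\int_0^1\mathbb V_{\rho_t}[U]\,dt=\mathbb E_{\rho_0}U-\mathbb E_{\rho_1}U$. Apply Cauchy–Schwarz and $\|\cdot\|\le\frac d2\|\cdot\|_1$.

*Part 3.* Markov evolution contracts the $\ell^1$ norm. Duhamel's formula gives $\|\rho_t-q_t\|_1\le\int_0^t\|R_s\|_1\,ds\le\sqrt{\mathcal L(Q)}$. ∎

## D. Proof of Theorem 5.2

**The model.** Let $K$ be the largest odd integer with $1+2000K(K+1)\le d/2$, so that $K$ is of order $\sqrt d$. Define the integers $m=400(K+1)$ and $n_k=3.6m-200k$ for $0\le k\le K$.

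Spins take values $\pm1$. A root $s$ is joined to hubs $\sigma_1,\dots,\sigma_K$. Hub $k$ carries $n_k$ leaves $u_{k,i}$ and $m$ leaves $v_{k,i}$. This uses at most $1+5mK\le d/2$ sites. The other $d'\ge d/2$ sites are leaves $z_i$ of the root. Set

$$-U=\sum_{i=1}^{d'}sz_i+\sum_{k=1}^K\Big[(-1)^ks\sigma_k+\frac{1+\sigma_k}2\sum_{i=1}^{n_k}u_{k,i}+(1-\sigma_k)\sum_{i=1}^mv_{k,i}\Big].$$

All couplings and fields lie in $[-1,1]$. Summing over the leaves gives

$$\rho_t(s,\sigma)\propto\exp\Big(ts\sum_k(-1)^k\sigma_k+\frac12\sum_kb_k(t)\sigma_k\Big),\tag{13}$$

where $b_k(t)=n_k\log\cosh t-m\log\cosh2t$.

**The hubs switch one at a time.** The continuous function $r(t)=\log\cosh(2t)/\log\cosh t$ satisfies $r(1/2)>3.6$ and $r(1)<3.1$. For $0\le j\le K$ we have $n_j-100\in[3.1m,3.6m]$. Let $t_j$ be the first time in $[1/2,1]$ at which $m\,r(t)=n_j-100$. Then $t_0<\dots<t_K$, and

$$b_k(t_j)=100\,\big(2(j-k)+1\big)\log\cosh t_j,\qquad\log\cosh t_j>0.12 .$$

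Fix $j$. Put $\sigma^*_k=1$ for $k\le j$ and $\sigma_k^*=-1$ for $k>j$. Given $s$, the log-odds of $\sigma_k$ in (13) differ from $b_k(t_j)$ by at most $2$. Hence

$$\rho_{t_j}(\sigma\ne\sigma^*)\le2e^2\sum_{i\ge0}e^{-12(2i+1)}<10^{-3}.$$

**The large block alternates.** Since $K$ is odd, $\sum_k(-1)^k\sigma_k^*=(-1)^j$. Under $\rho_{t_j}$ we therefore have $\mathbb E[s\mid\sigma=\sigma^*]=(-1)^j\tanh t_j$, and also $\mathbb E[z_i\mid s]=s\tanh t_j$. As $\tanh t_j>0.46$,

$$(-1)^j\,\mathbb E_{\rho_{t_j}}[z_i]\ge0.46\,(0.999\cdot0.46-0.001)>0.2 .$$

If $\mathcal L(Q)\le1/100$, Proposition 5.1(3) gives $(-1)^j\mathbb E_{q_{t_j}}[z_i]\ge0.1$. So each $z_i$ differs between times $t_j$ and $t_{j+1}$ with probability at least $0.1$. Summing over $i$ and $j$ yields $\mathcal J(Q)\ge Kd/20$. ∎

## E. Proof of Theorem 6.1

The **random-cluster measure** gives a set $\omega$ of open edges a probability proportional to

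$$N^{\kappa(\omega)}\prod_{e\in\omega}p_e\prod_{e\notin\omega}(1-p_e),$$

where $\kappa(\omega)$ counts connected components, called clusters. We use two classical facts (Grimmett, 2006, Chapters 1–3).

- If $p_{ij}=1-e^{-w_{ij}(t)}$, then coloring the clusters independently and uniformly produces $\rho_t$. This is the Edwards–Sokal coupling.
- The measure is stochastically increasing in $(p_e)$. This follows from Holley's inequality, since the conditional probability that $e$ is open increases with $p_e$ and with the other edges.

**Upper bound.** Fix $t_0<\dots<t_m$. Couple the corresponding configurations so that $\omega_0\subset\dots\subset\omega_m$. Color the clusters of $\omega_0$ independently and uniformly. Pass from each $\omega_k$ to $\omega_{k+1}$ by opening edges one at a time in a fixed order. When two clusters merge, give the smaller one the color of the larger, breaking ties by vertex labels.

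This rule never looks at the colors. Conditionally on all the $\omega_k$, the current clusters therefore always have independent uniform colors. So the coloring at stage $k$ has law $\rho_{t_k}$, and two merging clusters differ in color with conditional probability $1-1/N$. Writing $a,b$ for the sizes of the clusters in a merge,

$$\sum_kW(\rho_{t_k},\rho_{t_{k+1}})\le\Big(1-\frac1N\Big)\,\mathbb E\sum_{\text{merges}}\min(a,b).\tag{14}$$

The sum of $|C|\log_2|C|$ over clusters $C$ lies in $[0,d\log_2d]$. A merge increases it by $(a+b)H\big(\frac a{a+b}\big)$, where $H$ is the binary entropy in bits. By concavity of $H$, this is at least $2\min(a,b)$. The sum over merges in (14) is thus at most $\frac d2\log_2d$. Now apply (4).

**Sharpness.** Let $d=2^m$, and let $\nu(i)$ be the exponent of $2$ in $i$. On the line $1,\dots,d$, take $w_{i,i+1}(t)=t\Lambda^{m-\nu(i)}$ with $\Lambda>1$. Put $t_k=\Lambda^{k-m-1/2}$ for $0\le k\le m$.

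As $\Lambda\to\infty$, the coupling at time $t_k$ tends to infinity if $\nu(i)<k$, and to zero otherwise. So $\rho_{t_k}$ tends to the law $\pi_k$ that gives independent uniform colors to the dyadic blocks of length $2^k$.

The Hamming distance to the support of $\pi_{k+1}$ is 1-Lipschitz. Its mean is zero under $\pi_{k+1}$. Under $\pi_k$, each of the $d/2^{k+1}$ pairs of sibling blocks contributes $2^k$ with probability $1-1/N$. Hence $W(\pi_k,\pi_{k+1})\ge(1-1/N)\,d/2$. Summing over $0\le k<m$ proves the claim. ∎

## F. Proof of Theorem 6.2

We may assume that $L$ is large. Positive constants $c,C$ may change from line to line and depend only on $N$, which takes three values.

Consider the random-cluster measure on the torus with all $p_e=p$, and let $p_c=\sqrt N/(1+\sqrt N)$. A dual edge is open when the edge it crosses is closed. For $r\le L/5$, let $\theta_p(r)$ be the probability that an open path joins a given vertex to graph distance $r$. Define $\theta^*_p(r)$ in the same way for the dual configuration $\omega^*$.

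**Two published inputs.**

(i) For $N\le4$ there is $\alpha\in(0,1)$ with the following property. At $p_c$, under any boundary condition on a planar ball of radius $r\ge1$, an open path joins the center to the boundary with probability at most $Cr^{-\alpha}$. The same holds for dual paths. This is the usual consequence, by circuits in dyadic annuli and self-duality, of the uniform crossing bounds of Duminil-Copin, Sidoravicius and Tassion (2017, Theorems 3 and 4).

(ii) If $\mathcal E$ is the event defining $\theta_p^*(r)$, then

$$\sum_e\operatorname{Cov}(\mathbf 1_{\mathcal E},\omega_e^*)\ge\frac{r\,\theta^*_p(r)\,(1-\theta^*_p(r))}{4\sum_{k=0}^{r-1}\theta_p^*(k)} .$$

This is Lemma 3.2 of Duminil-Copin, Raoufi and Tassion (2019), applied to the law of $\omega^*$ in a ball of radius $2r$, which is a monotonic measure. Edges outside that ball contribute nonnegative covariances by the FKG inequality.

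**Estimates just above $p_c$.** The left side of (ii) equals $-p(1-p)\,\partial_p\theta_p^*(r)$. For $p\ge p_c$, input (i) and monotonicity bound the denominator by $Cr^{1-\alpha}$, and give $\theta_p^*(r)\le1/2$ for large $r$. Integrating, we obtain for $0\le\delta\le1/10$

$$\theta^*_{p_c+\delta}(r)\le C\exp(-c\,\delta\,r^\alpha).\tag{15}$$

Next, for $1\le s\le R$, the probability $\theta_p(R)$ is at most the corresponding probability in a ball of radius $s$ with wired boundary. On $[p_c,p_c+1/10]$, the derivative of the latter is a sum of $O(s^2)$ bounded terms. Hence $\theta_{p_c+\delta}(R)\le Cs^{-\alpha}+C\delta s^2$.

Put $p_R=p_c+R^{-\alpha/2}/10$ and take $s=\lceil R^{\alpha/8}\rceil$. Together with (15), this gives

$$\theta_{p_R}(R)\le CR^{-\alpha^2/8},\qquad\theta^*_{p_R}(r)\le C\exp(-c\,r^{\alpha/2})\quad(R\le r\le L/5).\tag{16}$$

**Counting recolorings.** Fix a partition of $[0,1]$. Run the construction of Appendix E on its values of $p$, together with the values $p_R$ for integers $1\le R\le L/10$. By the triangle inequality, (14) remains valid with these additional stages.

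Let $M_v$ be the largest size of the cluster of $v$ at a merge in which it is designated the smaller one. Set $M_v=1$ if there is no such merge. Each such merge at least doubles the cluster, so there are at most $1+\log_2M_v$ of them. By (4) and (14), it suffices to prove $\mathbb E\log_2M_v\le C$.

Suppose $M_v=m>100R^2$ for an integer $R\ge1$, which forces $R<L/10$. Let $\omega$ be the configuration just before the corresponding merge, and let $e$ be the edge being opened. Let $\omega_R$ be the configuration at parameter $p_R$. The configurations are nested, so there are two cases.

*Case 1: $\omega\subset\omega_R$.* The cluster of $v$ in $\omega_R$ has more than $100R^2$ vertices, so it reaches distance $R$.

*Case 2: $\omega\supset\omega_R$.* Put $r=\lfloor\sqrt m/10\rfloor\in[R,L/10]$, and let $z$ be a face bordering $e$. We claim that the dual cluster of $z$ in $\omega^*$ reaches distance $r$.

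If it does not, it lies in a planar square with $(2r)^2<m$ vertices. Its outer boundary is then an open circuit in that square, and both endpoints of $e$ lie on or inside the circuit. The clusters of these endpoints each have at least $m$ vertices. Both must leave the square, so both meet the circuit. This contradicts their being distinct and proves the claim.

The dual path from $z$ is also open in $\omega_R^*$. Moreover, $z$ lies within distance $m\le400r^2$ of $v$, which leaves at most $Cr^4$ choices for $z$.

In both cases we have found an event that depends on $\omega_R$ alone. A union bound and (16) give

$$\mathbb P[M_v>100R^2]\le CR^{-\alpha^2/8}+\sum_{r\ge R}Cr^4\exp(-c\,r^{\alpha/2})\le CR^{-\alpha^2/8}.$$

Summing over $R=1,2,4,\dots$ yields $\mathbb E\log_2M_v\le C$, uniformly in $L$ and in the partition. ∎
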